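# Minimax Regret of Context Models Learned From Text Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—A text can be modeled by drawing $N$ independent windows of $D+1$ letters from it and predicting the last letter of a window from the others. Vert's estimators compete with every context tree $\mathcal S$ in this experiment, up to a term of order $|\mathcal S|/N$. We determine how far this bound can be improved for complete trees. Fix the alphabet size $a$, read the text cyclically, and let $L=D+1-d$. If $d$ exceeds an absolute constant and $N\ge a^d$, the minimax regret over all texts against the complete tree of depth $d$ has order $a^d\log(2+L/d^3)/(NL)$. No Markov or mixing assumption is made on the text. We also give an adaptive upper bound for all trees, which the lower bound matches on these complete trees when $L\ge d^4$.**

***Index Terms*—Context trees, de Bruijn graph, mean Kullback risk, minimax regret, misspecification, text modeling.**

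## I. Introduction

Suppose that a long text is to be summarized by the conditional distribution of a letter given the $D$ preceding ones. Vert [1, Sec. IX] does this by sampling independent windows of $D+1$ letters and aggregating context tree models. His Theorem 4 provides an estimator $Q$ whose Kullback risk satisfies

$$R_P(Q)\le\inf_{\mathcal S,\theta}\Big\{R_P(P_{\mathcal S,\theta})+C\,\frac{|\mathcal S|}{N}\Big\},\tag{1}$$

where $C$ depends on the alphabet size $a$. The bound is universal: the law $P$ of a window need not belong to any model.

In (1), a window counts as one observation. Yet a tree of depth $d$ can be applied at $L=D+1-d$ positions of the window. For a text read cyclically, these positions are identically distributed, but they can be strongly dependent. How much are they worth if the bound must remain valid for every text?

We answer this question up to constants for the complete tree of depth $d$. For fixed $a$, for $d$ above an absolute constant, and for $N\ge a^d$, the best possible remainder has order

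$$\frac{a^d}{NL}\log\Big(2+\frac{L}{d^3}\Big)\tag{2}$$

(Theorems 2 and 3). Thus the $L$ positions are worth $L$ independent observations, up to a constant, as long as $L$ is at most of order $d^3$. Beyond that point a logarithm is lost. The lower bound already holds for Markov sources of order $d$, so misspecification costs only a constant factor. For arbitrary trees we obtain the remainder $|\mathcal S|\log(1+L)/(NL)$, adaptively in the tree and its depth (Theorem 1).

The closest work is that of Han, Jana, and Wu [2], on a single stationary Markov trajectory of length $n$. For a fixed order $d\ge2$ they obtain the rate $(a^{d+1}/n)\log(n/a^{d+1})$, with constants depending on $d$. Bondaschi and Gastpar [3] consider several independent training sequences, from binary memoryless sources or binary first-order chains with positive transitions. Yüksel and Flammarion [4] study higher-order chains with bounded logits, and their out-of-sample bound contains a mixing term. These works assume Markov data, and none gives (2) even in that case. Regret under misspecification is studied for other models by Feder and Polyanskiy [5].

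Several of our tools are borrowed. The progressive mixture is due to Barron and to Catoni [6], [7], and the use of description lengths follows [8]. From [2] we take the averaging over positions and the use of an idle state in the lower bound. Lemma 4 was suggested by Cassaigne's bound on special factors [9] and by the halving argument of [10]. The minimax step in Section VI is in the spirit of Topsøe [11].

Section II sets up the framework and Section III treats arbitrary trees. Section IV proves the lower bound. Section V shows that a law whose windows repeat too many branchings is far from Markov. Section VI turns this into the matching upper bound.

## II. Definitions and Framework

The alphabet $\mathcal A$ has $a\ge2$ letters and is identified with $\mathbb Z/a\mathbb Z$. Logarithms are natural unless a base is shown, and $\mathrm{KL}$ is the Kullback–Leibler divergence. We write $f\lesssim g$ if $f\le Cg$ with $C$ depending only on $a$. The letters $i$ to $j$ of a word $u$ are $u[i..j]$.

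### A. Statistical Framework

A *window* is a word $Z=(X,Y)\in\mathcal A^D\times\mathcal A$. Its law $P$ is *stationary* if the first $D$ letters and the last $D$ letters have the same law. All factors of a given length then have the same law, and $P(u)$ denotes the probability of the word $u$. If a text is written on a circle and a window is read from a uniform position, the resulting law is stationary.

Let $Z_1,\dots,Z_N$ be independent with a stationary law $P$. An estimator $Q$ maps $(Z_1^{N-1},X_N)$ to a distribution on $\mathcal A$. As in [1], its risk is

$$R_P(Q)=\mathbf E\log\frac{P(Y_N\mid X_N)}{Q(Y_N\mid X_N;Z_1^{N-1})}.$$

### B. Tree Models and Regret

A *tree* $\mathcal S$ is a nonempty set of words of length at most $D$ that is closed under taking suffixes. Its *depth* is the length of its longest word. A parameter $\theta$ attaches a distribution $\theta_s$ on $\mathcal A$ to each $s\in\mathcal S$. Then $P_{\mathcal S,\theta}(\cdot\mid x)=\theta_s$, where $s$ is the longest suffix of $x$ in $\mathcal S$.

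For $1\le d\le D$ put

$$m=a^d,\qquad L=D+1-d,\qquad \lambda=2+L/d^3 .$$

Words of length $d$ are called *states*. Words of length $d+1$ are called *edges*, and lead from their prefix to their suffix of length $d$.

The complete tree of depth $d$ has between $m$ and $2m$ nodes, and its model consists of all Markov kernels of order $d$. The kernel of least risk is $\theta_P(y\mid x)=P(xy)/P(x)$. The *minimax regret* is

$$\mathcal R(N,D,d)=\inf_Q\ \sup_{P\text{ stationary}}\{R_P(Q)-R_P(\theta_P)\}.$$

*Remark 1:* The supremum is unchanged if it is restricted to laws of circular texts. A stationary law with positive rational probabilities comes from a text, namely an Eulerian circuit of the corresponding de Bruijn multigraph. Such laws are dense among stationary laws, and the regret of a fixed estimator is lower semicontinuous in $P$.

## III. A Bound for Every Tree

### A. Mixtures of Block Predictors

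Fix $0\le d\le D$, let $L=D+1-d$, and let $K=\lfloor N/2\rfloor\ge1$. A *block predictor* $q$ is a positive conditional distribution for the last $L$ letters of a window given the first $d$. We write $q(Z)$ for its value. A kernel $\theta$ of order $d$ defines $\theta(Z)$ as a product of $L$ transition probabilities. By stationarity, $\mathbf E\log\theta(Z)=L\,\mathbf E\log\theta(Y\mid X)$.

*Lemma 1:* Let $(q_J)$ be a countable family of block predictors. Let $\ell(J)$ be description lengths, depending on $Z_1^K$, with $\sum_J\exp(-\ell(J))\le1$. There is an estimator $Q$ such that, for every stationary $P$ and every $J$,

$$L\,\mathbf E\log\frac1{Q(Y_N\mid X_N;Z_1^{N-1})}\le\mathbf E\log\frac1{q_J(Z)}+\frac{\mathbf E\,\ell(J)}K .$$

*Proof of Lemma 1:* For $0\le n<N-K$, let $q^{(n)}$ be the posterior mixture of the $q_J$ given $Z_{K+1}^{K+n}$, with prior proportional to $\exp(-\ell)$. Telescoping gives

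$$\sum_n\log\frac{q_J(Z_{K+n+1})}{q^{(n)}(Z_{K+n+1})}\le\ell(J).$$

In expectation, each $Z_{K+n+1}$ can be replaced by $Z_N$.

Factor $q^{(n)}$ into the conditional laws of letter $t$ given the first $t-1$ letters, for $d<t\le D+1$. Apply each of these laws to the *last* $t-1$ letters of $X_N$ in order to predict $Y_N$. By stationarity its expected loss is unchanged. Let $Q$ be the average of these predictions over $n$ and $t$. Jensen's inequality and $N-K\ge K$ give the result. □

Descriptions will be built step by step. Given a real guess $g$, an integer $k$ can be described with length

$$\log4+2\log(1+|k-g|),\tag{3}$$

because $\sum_k(1+|k-g|)^{-2}\le4$. The guess may depend on $Z_1^K$ and on the items already described.

*Lemma 2:* For $y\in\mathcal A$, let $G_y\ge0$ and $G'_y>0$ satisfy $\sqrt{G_y}\le\sqrt{G'_y}\le\sqrt{G_y}+1$. Let $G$ and $G'$ be their sums. Then

$$\sum_yG_y\log\frac{G_y/G}{G'_y/G'}\le3a .$$

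*Proof of Lemma 2:* Put $u_y=\sqrt{G_y/G'_y}\le1$. Using $G\log(G'/G)\le G'-G$ and then $\log u\le u-1$, we bound the sum by

$$\sum_yG'_y(2u_y^2\log u_y+1-u_y^2)\le\sum_yG'_y(1-u_y)^2(1+2u_y)\le3a.\qquad\square$$

### B. Adaptation to the Tree

*Theorem 1:* Let $N\ge4$ and $L_{\mathcal S}=D+1-\operatorname{depth}(\mathcal S)$. There are an absolute constant $C$ and an estimator $Q$ such that, for every stationary $P$,

$$R_P(Q)\le\inf_{\mathcal S,\theta}\Big\{R_P(P_{\mathcal S,\theta})+\frac{Ca|\mathcal S|\log(1+L_{\mathcal S})}{NL_{\mathcal S}}\Big\}.$$

*Proof of Theorem 1:* First fix $d$ and a tree $\mathcal S$ of depth at most $d$. Among the last $L$ positions of $Z_1,\dots,Z_K$, let $M_{s,y}$ count those with context $s\in\mathcal S$ and letter $y$. Let $F_{s,y}=\mathbf EM_{s,y}$. The best parameter for $\mathcal S$ has $\theta_s(y)$ proportional to $F_{s,y}$.

Each window contributes at most $L$ to $M_{s,y}$. Hence $\operatorname{Var}M_{s,y}\le LF_{s,y}$ and $\mathbf E(\sqrt{M_{s,y}}-\sqrt{F_{s,y}})^2\le L$.

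Describe $\mathcal S$ with $a$ bits per node. Then describe $k_{s,y}=\lfloor\sqrt{F_{s,y}}\rfloor+1$ by (3), with guess $\sqrt{M_{s,y}}$. The expected total length is $O(a|\mathcal S|\log(1+L))$. By Lemma 2, the parameter proportional to $k_{s,y}^2$ has risk within $3a|\mathcal S|/(KL)$ of the best one. Lemma 1 therefore gives an estimator $Q_d$ with remainder $O(a|\mathcal S|\log(1+L)/(NL))$ for all trees of depth at most $d$.

Build the estimators $Q_d$, $\lfloor D/2\rfloor\le d\le D$, on half of the sample. Aggregate them on the other half by the progressive mixture for the last letter, that is, by the construction of Lemma 1 with $L=1$. Give prior weight $1-1/(D+2)$ to $d=\lfloor D/2\rfloor$, and weight $(D+2)^{-2}$ to each other value.

For a tree of depth at most $D/2$, use $d=\lfloor D/2\rfloor$. Then $L_{\mathcal S}/2\le L\le L_{\mathcal S}$, and the extra description length is at most $1/(D+1)\le1/L_{\mathcal S}$.

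For a deeper tree, use its own depth. We have $|\mathcal S|\ge(D+1)/2$, and $\log(1+u)/u$ is decreasing. The extra length $2\log(D+2)$ is thus at most $4|\mathcal S|\log(1+L_{\mathcal S})/L_{\mathcal S}$. □

## IV. Lower Bound

*Theorem 2:* There is an absolute constant $d_0$ such that, for $d_0\le d\le D$ and $N\ge a^d$,

$$\mathcal R(N,D,d)\gtrsim\frac{m\log\lambda}{NL}.$$

This remains true if $P$ is restricted to stationary Markov laws of order $d$.

*Remark 2:* When $L\ge d^4$, $\log\lambda$ has the order of $\log(1+L)$. Under the hypotheses of Theorem 2, Theorem 1 is then optimal for the complete tree, up to a factor depending on $a$.

*Remark 3:* The cube arises as follows. A chain on about $d$ vertices can be simulated with about $d^2$ states, at the speed of one transition every $d$ letters. It has about $d^2$ parameters, so a window observes each of them about $L/d^3$ times. The difficulty is to fit a constant times $m/d^2$ such simulations into the $m$ available states.

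We prove the bound $m/(NL)$ for all $L$, and the bound $m\log(1+L/d^3)/(NL)$ for $L\ge d^3$. Together they give the theorem. For the Markov laws used here, regret and risk coincide.

### A. The Parametric Term

Let $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ on the other letters. Put $\varepsilon^2=m/(16NL)$. For independent uniform signs $\sigma_c$, $c\in\mathcal A^{d-1}$, set

$$\theta_\sigma(y\mid bc)=\frac{1+\varepsilon\sigma_c\chi(b)\chi(y)}a .$$

The uniform law on states is stationary, and the reversed kernel has the same form. Changing $\sigma_c$ affects two states, each by a divergence of at most $4\varepsilon^2$.

Condition on the event that $X_N$ ends with $bc$, where $b\in\{0,1\}$. Its probability is $1/m$ for every $\sigma$. Changing $\sigma_c$ alters the law of the training windows by a divergence of at most $8NL\varepsilon^2/m=1/2$. It alters the conditional law of $X_N$ by at most $4L\varepsilon^2\le1/4$. By Pinsker's inequality, the two laws of the observations have total variation distance below $2/3$.

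The two distributions to be predicted are at $\ell^1$ distance $4\varepsilon/a$. Their divergences from any prediction therefore add up to at least $4\varepsilon^2/a^2$. The average conditional loss is thus at least $2\varepsilon^2/(3a^2)$. Summing over $b$ and $c$ gives an average risk of at least $\varepsilon^2/a^3\gtrsim m/(NL)$.

### B. Packing Slow Chains

Let $k=\lceil\log_ad\rceil$ and $g=a^k$, so that $d\le g<ad$. Words of length $k$ are called *vertices*. To a word $w\in\mathcal A^{d-2k}$ and a mask $\rho_w\in\mathcal A^k$ we associate the blocks

$$B_w(v)=v\,(v+\rho_w)\,w\in\mathcal A^d,\qquad v\in\mathcal A^k,$$

where addition is letter by letter. For a *phase* $0\le t<d$, let $x_t(w,u,v)$ be the state formed by letters $t+1$ to $t+d$ of $B_w(u)B_w(v)$.

*Lemma 3:* For $d\ge d_0$, there are a set $\mathcal W$ of at least $m/(6000g^2)$ words, masks $\rho_w$, and symmetric relations $E_w$ on the vertices, with the following properties.

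1. Each $E_w$ misses at most $g^2/64$ ordered pairs.
2. For $w\in\mathcal W$ and $(u,v)\in E_w$, the state $x_t(w,u,v)$ determines $t$ and $w$.

*Proof of Lemma 3:* Given $t$, every letter of $w$ can be read from $x_t$. It is therefore enough that the state determine $t$.

*Random masks.* Let $\delta=1/3000$. Independently for each $q\in\mathcal A^{2k}$, let $\rho(q)$ be undefined with probability $1-\delta$, and uniform in $\mathcal A^k$ otherwise. The *key* of $w$ is its prefix of length $2k$. We call $w$ *admitted* if $\rho$ is defined at its key, and we take that value as $\rho_w$.

A word $pp'q$, with $|p|=|p'|=k$ and $|q|=2k$, *passes the test* $I\subset\{1,\dots,k\}$ if $\rho(q)$ is defined and agrees with $p'-p$ on $I$.

Let $R_t$ consist of the first $t$ letters of $B_w(v)$ followed by the last $d-t$ letters of $B_w(u)$. Then $x_t$ is $R_t$ rotated by $t$ places. For admitted $w$, the first $4k$ letters of $R_t$ pass the test

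$$I_t=\begin{cases}\{t+1,\dots,k\},&t\le k,\\ \{1,\dots,\min(t-k,k)\},&t\ge k.\end{cases}$$

Call $(w,u,v)$ *bad* if, for some $t\ne t'$ with $|I_{t'}|\ge|I_t|$, the cyclic factor of $R_t$ of length $4k$ starting at position $t-t'+1$ passes the test $I_{t'}$. If two triples share a state at different phases, one of them is bad.

*Probability of a bad triple.* Draw $(w,u,v)$ uniformly and condition on $w$ being admitted. The mask is uniform, so each $R_t$ is uniform in $\mathcal A^d$.

Consider a cyclic factor $pp'q$ of $R_t$ at a nonzero shift. The probability that $q$ is the key of $w$ equals $g^{-2}$. Indeed, the $2k$ equalities between letters are independent, because an arc of $2k\le d/2$ positions contains no full orbit of the shift. If $q$ is not the key, then $\rho(q)$ is independent of the factor. So the factor passes a test $I$ with probability at most $\delta a^{-|I|}+g^{-2}$.

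For $1\le s<k$, there are $4s$ relevant pairs $(t,t')$ with $|I_{t'}|=s$, and there are none for $s=0$. Their total contribution is at most $8\delta+4k^2/g^2$.

For the full test, note that only $R_0,\dots,R_{2k}$ can be distinct, and that they agree outside the first $2k$ positions. At most $6k$ shifts give a factor meeting these positions. There are thus at most $d+6k(2k+1)\le2d$ distinct events. They contribute at most $2\delta+2/d$.

A triple is therefore bad with conditional probability at most $1/256$ when $d\ge d_0$.

*Selection.* Let $E_w$ contain $(u,v)$ when neither $(w,u,v)$ nor $(w,v,u)$ is bad. The expected fraction of missing pairs is at most $1/128$. By Markov's inequality, an admitted $w$ has property 1 with probability at least $1/2$. Some choice of $\rho$ therefore gives at least $\delta a^{d-2k}/2$ such words. □

### C. The Logarithmic Term

Assume $L\ge d^3$. Let $n=\lceil D/d\rceil$, $\eta=1/n$, and $h=\lfloor g/4\rfloor$.

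*The chains.* Fix $w\in\mathcal W$, and call two vertices neighbors if they are related by $E_w$. Call a vertex *typical* if it has at most $g/8$ non-neighbors. At most $g/8$ vertices are not typical.

Choose a typical vertex $\alpha$ and a neighbor $\alpha'\ne\alpha$. Let $U$ be the set of typical neighbors of $\alpha$, other than $\alpha$ and $\alpha'$, and fix $u_0\in U$. Each $u\in U$ has at least $5g/8-2\ge2h$ neighbors in $U$. Select $h$ disjoint pairs of them. Attach to each pair a parameter that is uniform in $[0,1]$, independently over all pairs, all $u$, and all $w$. Write $\xi_w$ for the parameters belonging to $w$.

Define a Markov chain $(V_i)$ as follows.

- From $\alpha'$, go to $\alpha$.
- From $\alpha$, go to $u_0$ with probability $\eta$, and to $\alpha'$ otherwise.
- From $u\in U$, go to $\alpha$ with probability $\eta$. Otherwise choose one of its $h$ pairs uniformly. Go to the first member with probability equal to the parameter of the pair, and to the second otherwise.

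The stationary probabilities of $\alpha$ and $\alpha'$ are $1/(3-\eta)$ and $(1-\eta)/(3-\eta)$. They do not depend on $\xi_w$.

*The source.* Choose each $w\in\mathcal W$ with probability $1/N$, and give the remaining mass to one fixed $w_0\in\mathcal W$. This is possible because $|\mathcal W|\le m\le N$. Run the stationary chain of $w$, concatenate the blocks $B_w(V_i)$, and shift by a uniform phase. The resulting letter process is stationary.

It is also Markov of order $d$. By Lemma 3, the state $x_t(w,V_0,V_1)$ reveals $t$ and $w$. For $t<k$ it reveals $V_0$ and $V_1[1..t]$, which determine the law of the next letter. For $t\ge k$ the next letter is a function of the state.

*Reduction to one chain.* Fix $w\ne w_0$ and $t<k$. Consider the event that $X_N$ comes from $w$ and ends at phase $t$, and that no training window comes from $w$. Its probability is at least $1/(3Nd)$.

On this event the training windows are independent of $\xi_w$ and of the test chain. Moreover $Y_N=V_1[t+1]$, and $X_N$ is a function of $V_{-n}^0$ and $V_1[1..t]$. The conditional average loss of any estimator is therefore at least the mutual information $I(\xi_w;V_1[t+1]\mid V_{-n}^0,V_1[1..t])$. Summing over $t$ by the chain rule, we get

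$$\text{average risk}\ \ge\ \frac1{3Nd}\sum_{w\ne w_0}I(\xi_w;V_1\mid V_{-n}^0).\tag{4}$$

*Information in one transition.* Write $\sum_{l\le p}1/l=\log p+\gamma_{\rm Euler}+\epsilon_p$, and recall that $1/3\le p\epsilon_p\le1/2$. For integers $p,q\ge1$, the information between a $\mathrm{Beta}(p,q)$ parameter and one Bernoulli draw equals

$$\frac{p\epsilon_p+q\epsilon_q}{p+q}-\epsilon_{p+q}\ge\frac1{6(p+q)}.\tag{5}$$

For $0\le i<n$, let $A_i$ be the event that the chain lies in $\{\alpha,\alpha'\}$ at times $-n,\dots,-i-1$ and in $U$ at times $-i,\dots,0$. These events are disjoint. Each has probability at least $\eta(1-\eta)^n/3\ge\eta/12$.

Given a path in $A_i$, the posterior law of $\xi_w$ is a product of Beta laws. The next step stays in $U$ with probability at least $1/2$, and then uses a uniformly chosen pair of $V_0$. Let $s$ be the number of earlier uses of that parameter along the path. By (5), the step carries information at least $1/(6(s+2))$.

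Conditionally on staying in $U$, all transition probabilities are at most $1/h$. So $V_0$ equals any given earlier vertex of the path with probability at most $1/h$, and $\mathbf E[s\mid A_i]\le i/h^2$. Jensen's inequality gives

$$I(\xi_w;V_1\mid V_{-n}^0)\ge\frac1{144n}\sum_{i=0}^{n-1}\frac1{2+i/h^2}\ge\frac{h^2}{144n}\log\Big(1+\frac n{2h^2}\Big).$$

Finally, $(|\mathcal W|-1)h^2\gtrsim m$, $nd\le3L$, and $n/h^2\gtrsim L/d^3$. So (4) is at least a constant times $m\log(1+L/d^3)/(NL)$. This completes the proof of Theorem 2. □

## V. Repeated Branchings and Distance to the Markov Model

In the example above, one window takes two different edges out of the same state many times. We now bound how much of this can happen under an arbitrary stationary law.

Let $P^\circ$ be the law of a window under the stationary Markov chain with kernel $\theta_P$ and the same state marginals as $P$. Put

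$$\Gamma(P)=\mathrm{KL}(P\|P^\circ).$$

The value $P^\circ(Z)$ is the product of the probabilities of the edges of $Z$, divided by the product of those of its interior states. Hence $\Gamma$ is invariant under reversal of the window. We shall use the entropy inequality

$$\mathbf E_\mu\log G\le\mathrm{KL}(\mu\|\nu)+\log\mathbf E_\nu G,\qquad G>0.\tag{6}$$

Let $n(u)$ be the number of occurrences of the word $u$ in $Z$. For $d\ge4$ put $r=\lfloor d/4\rfloor$. Call a state *regular* if none of its factors of length $d-r$ has a period at most $r$. Two occurrences of such a factor $c$ start more than $r$ positions apart, so

$$n(c)\le H:=2+L/r,\qquad\text{and}\qquad H/r^2\lesssim\lambda .$$

For $d<4$ no state is called regular. There are at most $2(r+1)a^{2r}$ irregular states when $d\ge4$, so in all cases their number is $\lesssim m/d$.

Fix $\varphi>0$. Give each occurrence of an edge $e$ the weight $\omega(e)=\min\{1,\varphi/\mathbf En(e)\}$. Let $T(x)$ be the second largest of the numbers $\omega(xy)n(xy)$, $y\in\mathcal A$.

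*Lemma 4:* For every stationary $P$, every $\varphi>0$, and every $\tau\ge16$,

$$\mathbf E\sum_{x\text{ regular}}T(x)\,\mathbf 1\{T(x)\ge\tau\}\lesssim\Gamma(P)+m\varphi\lambda^{1/4}\tau^{-1/8}.$$

*Proof of Lemma 4:* We move the weight of each branching to nearby occurrences of states. Weight placed on states that are unusually frequent in the window is bounded by counting. The rest is bounded by (6).

*Step 1: Tokens.* Let $x$ be regular with $T(x)\ge\tau$. Let $t$ be the power of two with $t\le T(x)<2t$, so that $t\ge\tau/2\ge8$. Fix two letters $y$ with $\omega(xy)n(xy)\ge t$.

Call an occurrence of such an edge *central* if its earlier occurrences weigh at least $t/4$ in total, and so do its later ones. The central occurrences weigh at least $t-2(t/4+1)\ge t/4$. Reduce their weights so that the total is exactly $t/4$.

For each $i\in\{1,\dots,r\}$, write $x=ucv$ with $|u|=i$ and $|c|=d-r$. Of the two letters, let $y$ be one that minimizes $n(cvy)$. Define $j$ by $2^j\le n(cvy)<2^{j+1}$. Each central occurrence of $xy$ produces a *token* of type $(t,j)$ carrying its reduced weight.

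- If $2^j\le\sqrt{Ht}$, the token is placed on the occurrence of a state that begins with this occurrence of $c$. We call it a *backward* token.
- Otherwise it is placed on the occurrence of a state that ends with this occurrence of $c$. We call it a *forward* token.

These states lie inside the window, because a central occurrence is neither the first nor the last, and occurrences are more than $r$ apart. The total weight of the tokens is at least $r/8$ times the sum in the lemma.

*Step 2: Counting.* For fixed $c$ and $j$, none of the words $cvy$ obtained above is a proper prefix of another. Indeed, if $cvy$ is a prefix of $cv'$, then

$$n(cvy)\ge n(cv')\ge2n(cv'y')\ge2^{j+1},$$

which is impossible. This has two consequences.

(A) *Tokens of the same direction on the same occurrence have distinct values of $j$.* They share an occurrence of $c$. If they also shared $j$, their words $cvy$ would be prefixes of one another, hence equal, and the tokens would coincide.

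(B) *The tokens of type $(t,j)$ on all occurrences of a given state $z$ weigh at most*

$$B_{t,j}=2\min\{2^j,\,Ht\,2^{-j}\}.$$

For backward tokens, $cvy$ is a prefix of $z$, so $n(z)<2^{j+1}$. By (A), each occurrence of $z$ carries weight at most 1 of this type. For forward tokens, $z$ determines $c$, and $z$ and $v$ together determine $(x,i)$. The words $cvy$ are prefix-free and occur at least $2^j$ times each, so there are at most $H2^{-j}$ of them. Each pair $(x,i)$ supplies weight at most $t/4$.

*Step 3: Frequent states.* Put $\mu_z=\mathbf En(z)$, and let $h_{t,j}>0$ be thresholds to be chosen. Discard a token of type $(t,j)$ if its state $z$ satisfies $n(z)>h_{t,j}\mu_z$. By (B) and Markov's inequality, the expected discarded weight is at most

$$m\sum_{t,j}B_{t,j}/h_{t,j}.\tag{7}$$

*Step 4: Remaining tokens.* For $0\le p\le L$, let $z_p=Z[p+1..p+d]$, and call $Z[1..p+d]$ the *past* at $p$. We use the following notation.

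- $l_p$ is the number of occurrences of $z_p$ in the past.
- $\Sigma_p^t$ is the set of edges whose occurrences in the past have total $\omega$-weight at least $t/4$.
- $n_p(e)$ counts the occurrences of $e$ ending at one of the next $\min(r,L-p)$ letters.

Put $j_*=\frac12\log_2H$ and $W_j=2^{|j-j_*|/2}$, and define

$$G_p=\sum_{t,j}W_j\,\mathbf 1\{l_p\le h_{t,j}\mu_{z_p}\}\sum_{e\in\Sigma_p^t}\omega(e)n_p(e).$$

Consider a remaining forward token at $p$, of type $(t,j)$, produced by an edge $e$. Its occurrence of $e$ ends within the next $r$ letters. All earlier occurrences end more than $r$ letters sooner, so they lie in the past and $e\in\Sigma_p^t$. The term $(t,j)$ of $G_p$ is therefore at least $W_j$ times the weight of the token.

Let $\sigma_p$ be the total weight of the remaining forward tokens at $p$. Each weighs at most 1, and by (A) their values of $j$ are distinct. The $s$-th smallest of the numbers $W_j$ is at least $2^{(s-1)/4}$. Hence

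$$G_p\ge\int_0^{\sigma_p}2^{(u-1)/4}\,du\ge2^{\sigma_p/4}-1,$$

and so $\sigma_p\le6\log(1+G_p)$.

Apply (6), conditionally on the past, to the next $\min(r,L-p)$ letters under $P$ and under $P^\circ$. By the chain rule, the expected divergences add up over $p$ to at most $r\Gamma$. Therefore

$$\mathbf E\sum_p\sigma_p\le6r\Gamma+6\,\mathbf E\sum_p\mathbf E^\circ[G_p\mid\text{past}].$$

Let $g(z,e)$ be the expected number of traversals of $e$ in $r$ steps of the kernel $\theta_P$ from $z$. Stationarity gives

$$\sum_z\mu_zg(z,e)=r(L+1)P(e)\le2r\,\mathbf En(e).$$

For each $z$, at most $h_{t,j}\mu_z$ positions have $z_p=z$ and $l_p\le h_{t,j}\mu_z$. Also $\Sigma_p^t\subset\Sigma_L^t$ and $\omega(e)\mathbf En(e)\le\varphi$. It follows that

$$\sum_p\mathbf E^\circ[G_p\mid\text{past}]\le2r\varphi\sum_{t,j}W_jh_{t,j}|\Sigma_L^t|.$$

Markov's inequality gives $\mathbf E|\Sigma_L^t|\le4am\varphi/t$. Thus

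$$\mathbf E\sum_p\sigma_p\lesssim r\Gamma+rm\varphi^2\sum_{t,j}W_jh_{t,j}/t.\tag{8}$$

The same bound holds for backward tokens, by reading the window from right to left. In that direction the token's occurrence of $e$ is completed within $i\le r$ letters. All occurrences to its right lie in the reversed past, and $\Gamma$ is unchanged.

*Step 5: Thresholds.* Take $h_{t,j}=\varphi^{-1}\sqrt{B_{t,j}t/(rW_j)}$. By (7) and (8), the expected weight of all tokens is

$$\lesssim r\Gamma+m\varphi\sum_{t,j}\sqrt{rB_{t,j}W_j/t}.$$

With $\Delta=|j-j_*-\frac12\log_2t|$, we have $B_{t,j}=2\sqrt{Ht}\,2^{-\Delta}$ and $W_j\le t^{1/4}2^{\Delta/2}$. Each square root is thus $\lesssim r\lambda^{1/4}t^{-1/8}2^{-\Delta/4}$. Sum over $j$ and over the powers of two $t\ge\tau/2$, and divide by $r/8$. □

## VI. Matching Upper Bound for Every Text

*Theorem 3:* For all $1\le d\le D$ and $N\ge2$, there is an estimator $Q$ such that every stationary $P$ satisfies

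$$R_P(Q)-R_P(\theta_P)\lesssim\frac{m\log\lambda}{NL}.$$

Consequently, $\mathcal R(N,D,d)$ has the order (2) whenever $d\ge d_0$ and $N\ge a^d$.

*Remark 4:* Our description of $\theta_P$ can be long when the windows are strongly dependent. We show that any excess over order $m\log\lambda$ forces $\Gamma(P)$ to be large. A predictor outside the Markov model then beats $\theta_P$ by enough to pay for the excess.

The proof occupies the rest of this section.

### A. Rounding the Kernel

Let $M_e$ be the number of occurrences of the edge $e$ in $Z_1,\dots,Z_K$, and let $F_e=\mathbf EM_e=KLP(e)$.

At each state $x$, choose an outgoing edge $e^*$ with largest $F_{e^*}$ and call it *major*. The other outgoing edges are *minor*. Let $f_x$ be the smallest power of two that is at least $1+F_{e^*}$. For a minor edge $e$ out of $x$, put

$$k_e=\Big\lfloor\sqrt{f_xF_e/F_{e^*}}\Big\rfloor+1,\qquad\kappa_e=k_e^2/f_x\le4,$$

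with $0/0=0$. Let $J=J(P)$ be the list of the major edges, the $f_x$, and the $k_e$. It takes finitely many values.

Let $\theta_J(\cdot\mid x)$ be proportional to $f_x$ on the major edge and to $k_e^2$ on the minor edges. Apply Lemma 2 at each state of positive probability, with $G_e=f_xF_e/F_{e^*}$. Since $f_x\ge F_{e^*}$, this gives

$$\mathbf E\log\frac{\theta_P(Z)}{\theta_J(Z)}\le\frac{3am}K.\tag{9}$$

For each value of $J$, let $\mathcal P_J$ be the set of stationary laws that satisfy, at all states and minor edges,

$$F_e\le F_{e^*},\qquad f_x/2\le1+F_{e^*}\le f_x,$$
$$(k_e-1)^2F_{e^*}\le f_xF_e\le k_e^2F_{e^*}.$$

This set is compact and convex, and $P\in\mathcal P_{J(P)}$. On $\mathcal P_J$ we have

$$F_e\le k_e^2\le6(1+F_e),\qquad|\kappa_eF_{e^*}-F_e|\le2k_e.\tag{10}$$

Indeed, $(k_e-1)^2\le2(1+F_e)$ if $F_{e^*}>0$, and $k_e\le2$ otherwise.

For a minor edge, put $\Delta_e(Z)=n(e)-\kappa_en(e^*)$. For fixed $J$, the following two quantities are linear in $P$:

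$$\gamma_e(P)=K\,\mathbf E\log\cosh(\Delta_e/k_e),\qquad b_e(P)=K\,\mathbf E\big[n(e)\mathbf 1\{n(e)\ge k_e\}\big].$$

Call an edge regular if it leaves a regular state. The function

$$\Phi_J(P)=m\log\lambda+\sum_{e\text{ minor}}\log(1+\gamma_e)+\sum_{e\text{ minor, regular}}b_e\frac{\log k_e}{k_e^2}$$

is continuous and concave on $\mathcal P_J$.

### B. Describing the Rounded Kernel

*Lemma 5:* There are description lengths $\ell(J)$, depending on $Z_1^K$, and a constant $C_1=C_1(a)$ such that $\mathbf E\,\ell(J(P))\le C_1\Phi_{J(P)}(P)$ for every stationary $P$.

*Proof of Lemma 5:* We first bound two random variables attached to a minor edge,

$$U_e=\frac{k_e^2}{1+M_e},\qquad V_e=\frac{1+|S_e|}{k_e},\qquad\text{where }S_e=M_e-\kappa_eM_{e^*}.$$

The variable $S_e/k_e$ is a sum of $K$ independent copies of $\Delta_e/k_e$. By (10), its mean is at most 2 in absolute value. Split each summand according to whether its absolute value exceeds 1. Bound the small parts in $L^2$ and the large parts in $L^1$. Since $\min(u^2,|u|)\lesssim\log\cosh u$, we get

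$$\mathbf EV_e\lesssim1+\gamma_e.\tag{11}$$

For every edge, $\operatorname{Var}M_e\le LF_e$. Chebyshev's inequality for the event $\{M_e<F_e/2\}$ gives

$$\mathbf E\,\frac{1+F_e}{1+M_e}\le3+4L.\tag{12}$$

In particular, $\mathbf E\log(1+U_e)\lesssim\log(2+L)$. We also have

$$\mathbf E\log(1+U_e)\lesssim1+b_e\frac{\log k_e}{k_e^2}.\tag{13}$$

To prove (13), we may assume $k_e\ge4$, so that $F_e\ge k_e^2/10$. If $b_e>F_e/2$, use $U_e\le k_e^2$. Otherwise, the part of $M_e$ coming from windows with $n(e)<k_e$ has mean at least $F_e/2$ and variance at most $k_eF_e$. Then $M_e\ge F_e/4$, and hence $U_e\le40$, except with probability at most $160/k_e$. Together with $U_e\le k_e^2$, this proves (13).

Now describe $J$ in five steps, using (3).

1. Give the major edges. The length is $m\log a$.

2. For each minor edge, give $\lfloor\log_2k_e\rfloor$ with guess $\frac12\log_2(1+M_e)$. The length is $\lesssim1+|\log U_e|$. Since $\mathbf E(1/U_e)\le2$, its expectation is $\lesssim1+\mathbf E\log(1+U_e)$.

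3. The major edges form a graph of out-degree one. On each of its cycles, take the lexicographically first state $x$, and give $\log_2f_x$ with guess $\log_2(1+M_{e^*})$. By (12), the expected length is $\lesssim\log(2+L)$ per cycle. There are at most $2m/d$ cycles longer than $d/2$. A state on any other cycle has a period at most $d/2$, and there are at most $2\sqrt m$ such states. So the number of cycles is $\lesssim m/d$.

4. Order the remaining states so that each comes after the origins of its incoming major edges. When $x$ is reached, $1+F_e$ is known within a constant factor for every incoming edge $e$. By stationarity, $\sum_bF_{bx}=\sum_yF_{xy}$, and the major edge carries at least $1/a$ of this sum. So $\log_2f_x$ is known up to a bounded error and can be given with bounded length.

5. Give each $k_e$. If $M_e\ge1$ and $|S_e|\le M_e/2$, then $\kappa_eM_{e^*}\ge(1+M_e)/4$ and
$$\Big|k_e-\sqrt{f_xM_e/M_{e^*}}\Big|\le\frac{k_e|S_e|}{\kappa_eM_{e^*}}\le4U_eV_e.$$
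Otherwise $1+M_e\le2(1+|S_e|)$, so $k_e\le2U_eV_e$ and we use the guess 0. One bit indicates which guess is used. The length is $\lesssim1+\log(1+U_e)+\log(1+V_e)$.

Take expectations. Use (11) for all minor edges, (13) for regular ones, and (12) for irregular ones. Cycles and irregular states contribute $\lesssim(m/d)\log(2+L)$. This is $\lesssim m\log\lambda$, because $2+L\le d^3\lambda$. □

### C. Paying for the Description

*Lemma 6:* There is a constant $C_2=C_2(a)$ such that, for every $J$ and every $P\in\mathcal P_J$,

$$C_1\Phi_J(P)\le C_2\,m\log\lambda+K\Gamma(P).$$

*Proof of Lemma 6:* We first show that

$$\sum_{e\text{ minor}}\gamma_e\le(a-1)(4m+K\Gamma).\tag{14}$$

If $k_e=1$ or $F_{e^*}=0$, then $\gamma_e\le2$. For any other minor edge, put $\beta=F_e/F_{e^*}\le1$, $u=1/k_e\le1/2$, and

$$\Lambda_e=\frac12\sum_{\pm}(1\pm u)^{n(e)}(1\mp u\beta)^{n(e^*)}.$$

Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,

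$$\log\Lambda_e\ge\log\cosh\big(u(n(e)-\beta n(e^*))\big)-u^2\big(n(e)+\beta n(e^*)\big).$$

The function $\log\cosh$ is 1-Lipschitz, so (10) yields $\gamma_e\le K\,\mathbf E\log\Lambda_e+4$.

Take a family of such edges with distinct origins. The product of their $\Lambda_e$ is an average of likelihood ratios of Markov kernels with respect to $\theta_P$. It has mean 1 under $P^\circ$, so (6) gives $\sum_e\mathbf E\log\Lambda_e\le\Gamma$ over the family. The edges split into $a-1$ such families, which proves (14).

For every $\epsilon\in(0,1)$ we have $\log(1+\gamma)\le\log(1/\epsilon)+\epsilon\gamma$. For $\epsilon$ small enough, (14) shows that $C_1$ times the first sum in $\Phi_J$ is at most $O(m)+K\Gamma/2$.

For the second sum, consider the regular minor edges with $F\le k_e^2<2F$, where $F\ge2^{14}$ is a power of two. Apply Lemma 4 with $\varphi=2F/K$ and $\tau=\sqrt F/8$. For these edges, $\omega(e)=1$ and $\omega(e^*)\ge\kappa_e/4$.

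Suppose that $n(e)\ge k_e$, and let $x$ be the origin of $e$.

- If $|\Delta_e|\le n(e)/2$, then $\kappa_en(e^*)\ge n(e)/2$, so $T(x)\ge n(e)/8\ge\tau$.
- Otherwise $|\Delta_e|/k_e\ge1/2$, and $n(e)\lesssim k_e\log\cosh(\Delta_e/k_e)$.

Lemma 4 and (14) therefore give, for this class of edges,

$$\sum_eb_e\lesssim\sqrt F\,(m+K\Gamma)+m\lambda^{1/4}F^{15/16}.$$

Let $F_0$ be the smallest power of two that is at least $A\lambda^8$, where $A\ge2^{14}$. Multiply by $(\log F)/F$ and sum over $F\ge F_0$. The result is

$$\lesssim F_0^{-1/3}(m+K\Gamma)+m\lambda^{1/4}F_0^{-1/32}\lesssim m+A^{-1/3}K\Gamma .$$

Each edge with $k_e^2<F_0$ contributes at most $\log F_0$, because $b_e\le F_e\le k_e^2$. Choose $A$ large enough, depending only on $a$. Then $C_1$ times the second sum is at most $O(m\log\lambda)+K\Gamma/2$. □

*Proof of Theorem 3:* For $P\in\mathcal P_J$ and a block predictor $q$, set

$$\Psi_J(P,q)=\mathbf E_P\log\frac{\theta_J(Z)}{q(Z)}+\frac{C_1\Phi_J(P)}K .$$

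As $q$ approaches the conditional law of the last $L$ letters under $P$, the first term tends to

$$-\Gamma(P)-\mathbf E_P\log\frac{\theta_P(Z)}{\theta_J(Z)}\le-\Gamma(P).$$

By Lemma 6, $\inf_q\Psi_J(P,q)\le C_2m\log\lambda/K$ for every $P\in\mathcal P_J$.

We use Sion's theorem [12]: if a continuous function is concave in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set, then the maximum and the infimum can be exchanged. It applies to $\Psi_J$. So there is one block predictor $q_J$ such that

$$\Psi_J(P,q_J)\le\frac{(C_2+1)\,m\log\lambda}K\qquad\text{for all }P\in\mathcal P_J .$$

Apply Lemma 1 to the family $(q_J)$ with the description lengths of Lemma 5. Taking $J=J(P)$ and using (9), we obtain

$$L\,\{R_P(Q)-R_P(\theta_P)\}\le\frac{3am}K+\Psi_J(P,q_J)\lesssim\frac{m\log\lambda}N .$$

The last statement of the theorem follows from Theorem 2. □

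## VII. Conclusion

We studied the text sampling experiment of [1] for circular texts over a fixed alphabet. For complete trees of depth $d\ge d_0$ and for $N\ge a^d$, the remainder in (1) can be divided by $L/\log(2+L/d^3)$, and by no more, up to constants. The answer is the same for Markov sources and for arbitrary texts.

Some questions remain open. We have not determined the exact rate for a general incomplete tree, the rate for $N<a^d$, or the sharp dependence on $a$. Our estimators establish the rate, but we know of no efficient way to compute them.
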